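# Analysis of Unbiased Mutation with Unlimited Memory: The Nearly Cubic Cost of One Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sung and Yuen equipped randomized local search (RLS) and the (1+1) evolutionary algorithm (EA) with a memory that recognizes previously generated points. This paper determines, up to polylogarithmic factors in the worst case, how close that device can bring mutation to unrestricted black-box search. We consider all algorithms that apply unbiased mutations to stored points, are told of every revisit free of charge, and never see the bit strings. On any function class closed under the automorphisms of the hypercube, such an algorithm can simulate an arbitrary black-box algorithm with $O(n^3/\log n)$ expected one-bit flips per query.

The main result is that the exponent three is optimal. For even $n$, an algorithm that receives no fitness information and visits $o(n^3/\log^8 n)$ points almost never obtains four points whose exclusive-OR is zero and whose distances all lie between $\varepsilon n$ and $(1-\varepsilon)n$, where $\varepsilon>0$ is fixed. For $\varepsilon=1/5$, two random parents and their two offspring under uniform crossover almost always form such a set. From this we construct an artificial class of injective functions that has unrestricted black-box complexity $O(\log n)$, but on which mutation with memory needs $\Omega(n^3/\log^8 n)$ evaluations.

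**Keywords**

Randomized local search, memory, unbiased mutation, crossover, black-box complexity, lower bounds.

## 1 Introduction

Many randomized search algorithms handle their search points as sealed objects. They select a point, mutate it, and read the fitness of the result, without looking at the bits. Such an algorithm does not even notice when it generates a point for the second time. A list of visited points is the simplest remedy.

Sung and Yuen (2011) analyzed this remedy for RLS and the (1+1) EA, with a list that is cleared after every improvement. They proved that it saves less than one half of the expected runtime of RLS on unimodal functions. Their algorithm RLS-m+ also uses the list to decide where to search next, and it needs polynomial expected time on a function that takes the (1+1) EA exponential expected time. They proposed the analysis of more advanced uses of memory as future work. We study the limit of this program, namely the best that any algorithm can do with unbiased mutation and the recognition of revisits.

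The natural benchmark is the unrestricted black-box complexity of Droste et al. (2006). Mutation without the recognition of revisits is the unary unbiased model of Lehre and Witt (2012). That model can be polynomially weaker than the unrestricted one. For the generalized LeadingOnes class, the two complexities are $\Theta(n^2)$ (Lehre and Witt, 2012) and $\Theta(n\log\log n)$ (Afshani et al., 2019). Operators with more parents narrow such gaps (Doerr et al., 2011a), and operators with arbitrarily many parents close them on symmetric classes (Rowe and Vose, 2011). Unexpectedly fast mutation-only algorithms are known for particular problems, such as Partition and jump functions (Doerr et al., 2011b, 2015). A survey is given by Doerr (2018).

The closest earlier idea comes from another area. Childs et al. (2003) observed that a classical algorithm can cross a hypercube with randomly named vertices, from a vertex to its antipode, in polynomial time. Our upper bound also finds its way by comparing neighborhoods, and its new content is the rate $O(n^3/\log n)$ for an arbitrary destination. It follows that mutation with memory matches every black-box algorithm up to this factor, on every class closed under hypercube automorphisms.

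Our main contribution is a lower bound with the same exponent, proved for even $n$. It allows unlimited memory, adaptively chosen mutation strengths, and arbitrarily many free revisits. Without guidance from the fitness, $\Omega(n^3/\log^8 n)$ points are needed just to reproduce the configuration formed by two random parents and their two offspring. We turn this into a function class, and conclude that the largest ratio between the complexity of mutation with memory and the unrestricted complexity, over classes closed under automorphisms, is $n^{3-o(1)}$. On injective functions, the same holds in the original model of Lehre and Witt. We are not aware of an earlier general upper bound, or an earlier superquadratic lower bound, for either ratio.

Section 2 defines the algorithms, and Section 3 proves the upper bound. Section 4 contains two lemmas needed for the lower bound, which is proved in Section 5. Section 6 constructs the hard function class, and Section 7 concludes.

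## 2 Algorithms and Basic Definitions

We maximize functions $f:\{0,1\}^n\to\mathbb R$. Let $d$ be the Hamming distance, and let $\mathcal R_r(x)=\{y:d(x,y)=r\}$ be the ring of radius $r$ around $x$. The symbol $\log$ denotes the binary logarithm, and $n$ is assumed to be sufficiently large. "With high probability" means with probability $1-o(1)$.

An *m-algorithm* is any algorithm of the following form.

**Mutation with Memory**

1. Draw a uniform initial point. Evaluate it, and store it in a list $\mathcal S$ with index zero.
2. Using only the indices and fitness values reported so far, and private randomness, choose the index of a stored point $x$ and a radius $r\in\{0,\dots,n\}$. Draw $x'$ uniformly from $\mathcal R_r(x)$.
3. If $x'\in\mathcal S$, report its index. Otherwise evaluate $x'$, append it to $\mathcal S$, and report its index and fitness.
4. Return to step 2.

The runtime is the size of $\mathcal S$ when an optimum is first stored, so revisits are free. An m-algorithm is *blind* if it receives no fitness values.

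Every unary unbiased operator amounts to choosing $r$ at random (Doerr et al., 2020). Hence the scheme covers all unary unbiased algorithms, with any population size. It also covers the (1+1) EA-m, RLS-m and RLS-m+, which can reject unwanted revisits by their indices. It does not cover algorithms that inspect the stored bit strings, such as the space-partitioning method of Yuen and Chow (2009).

If $f$ is injective, revisits can be recognized from the fitness values. An m-algorithm is then an ordinary unary unbiased algorithm, provided that it is charged for every mutation.

An *automorphism* of the hypercube is a permutation of the coordinates followed by an exclusive-OR with a fixed string.

DEFINITION 1: *A class $\mathcal F$ is closed if $f\circ\sigma\in\mathcal F$ for every $f\in\mathcal F$ and every automorphism $\sigma$. Let $Q(\mathcal F)$, $Q_{\rm m}(\mathcal F)$ and $Q_1(\mathcal F)$ be the infima of the worst-case expected number of evaluations on $\mathcal F$, taken over all black-box algorithms, all m-algorithms and all unary unbiased algorithms, respectively.*

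Clearly $Q\le Q_{\rm m}\le Q_1$.

DEFINITION 2: *Let $0<\varepsilon<1/2$. An $\varepsilon$-wide parallelogram is a set of four points whose exclusive-OR is zero and whose six distances all lie in $[\varepsilon n,(1-\varepsilon)n]$.*

Uniform crossover exchanges a uniformly random set of bits between two parents and returns both results. If the parents are independent and uniform, each distance among the four points has mean $n/4$ or $n/2$. By the Chernoff bound, the four points form a $1/5$-wide parallelogram with probability $1-e^{-\Omega(n)}$.

## 3 Memory-Assisted Navigation

To *list* a stored point is to apply one-bit flips to it until $n$ different indices have been reported. This takes $O(n\log n)$ mutations in expectation.

The algorithm first lists the initial point. *Direction* $i$ is the coordinate in which the $i$th neighbor found differs from it. We identify every point with the set of directions in which it differs from the initial point. A set is *located* if the algorithm knows the index of that point. At this stage, $\emptyset$ and all singletons are located.

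THEOREM 1: *Once the initial point has been listed, a blind m-algorithm can locate any given $I\subseteq\{1,\dots,n\}$ with an expected number of $O(n^3/\log n)$ one-bit flips, revisits included.*

PROOF: For $i\ne j$, the points $X\triangle\{i\}$ and $X\triangle\{j\}$ have exactly two common neighbors, $X$ and $X\triangle\{i,j\}$. If the first three of these points are located, two listings locate the fourth.

Say that we have a *$W$-frame at $X$* if $X$ and all $X\triangle\{i\}$ with $i\in W$ are located. By the above, a $W$-frame can be moved one step in any direction of $W$ at expected cost $O(|W|n\log n)$. We use this only for small frames. The other directions are transported by a cheaper method.

Let $k=2^q$ be the largest power of two not exceeding $(\log n)/10$. Divide $I$ into batches $B_1,\dots,B_p$ of size $k$, the last possibly smaller. Batches with other indices are empty. Put
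$$C_u=B_1\cup\dots\cup B_u,\qquad W_u=B_{u-q}\cup\dots\cup B_u,$$
$$\mathcal H_u=\{C_u\setminus D:\ D\subseteq W_u,\ |D\cap B_{u-t}|\le k/2^t\text{ for }0\le t\le q\}.$$
A $k$-element set has at most $(ek/s)^s$ subsets of size at most $s$. Therefore
$$|\mathcal H_u|\le\prod_{t=0}^q(e2^t)^{k/2^t}\le2^{5k}\le\sqrt n .$$

At the start of phase $u$ we have a $W_u$-frame at $C_{u-1}$. For every $i\in I\setminus C_u$, we also have a located *carrier* $X_i\cup\{i\}$, where $X_i$ is a known member of $\mathcal H_u$. This holds for $u=1$ with $X_i=\emptyset$. Phase $u$ consists of three steps.

1. Using the frame, locate and list every member of $\mathcal H_u$.
2. For each carrier, write $X_i=C_u\setminus D$ and apply one-bit flips to the carrier. Whenever the flipped direction lies in $D$, replace the carrier by its offspring and delete that direction from $D$. Stop when $|D\cap B_{u-t}|\le k/2^{t+1}$ for $0\le t\le q$. If $i\in B_{u+1}$, continue until $D=\emptyset$.
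3. Move the frame from $C_{u-1}$ to $C_u$. Together with the carriers of $B_{u+1}$, it gives a $W_{u+1}$-frame at $C_u$.

Step 2 can be carried out from the indices alone. For $j\in D$, the point $X_i\cup\{j\}$ belongs to $\mathcal H_u$ and has been listed. The flipped direction is $j$ exactly when the offspring occurs in that list and differs from the located point $X_i$. The stopping rule ensures that $X_i\in\mathcal H_{u+1}$, so the next phase can start. After phase $p$, the set $C_p=I$ is located.

It remains to count mutations. Every member of $\mathcal H_u$ differs from $C_{u-1}$ only within $W_u$. Steps 1 and 3 thus cost $O(\sqrt n\,|W_u|^2n\log n)=o(n^2)$ per phase. The carriers of $B_{u+1}$ cost $O(kn\log n)$ in total.

Consider any other carrier, and let $c\ge3$ be an integer. If it has not stopped after $cn$ flips, then for some $s=k/2^t$, more than $s/2$ directions from a given set of at most $s$ have never been drawn. This has probability at most
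$$\sum_{s\ge1}2^se^{-cs/2}\le4e^{-c/2}.$$
Each carrier therefore costs $O(n)$ per phase in expectation. There are at most $n$ carriers and $O(n/\log n)$ phases. □

COROLLARY 1: *Every closed class satisfies $Q_{\rm m}(\mathcal F)=O(Q(\mathcal F)\,n^3/\log n)$. If all its functions are injective, the same bound holds for $Q_1(\mathcal F)$.*

PROOF: Let $\sigma(y)$ be the point whose set of directions is $\{i:y_i=1\}$. This is an automorphism, and it is fixed once the initial point has been listed. Run a nearly optimal unrestricted algorithm on $f\circ\sigma\in\mathcal F$, and answer each query by Theorem 1. The second statement follows because Theorem 1 counts revisits. □

## 4 Two Auxiliary Lemmas

The first lemma is a standard tail bound.

LEMMA 1: *Let $Z_1,\dots,Z_N\in[0,1]$ be revealed in order, each with conditional expectation at most $\rho$ given the past. Then $\Pr\{\sum_t Z_t\ge2N\rho+s\}\le e^{-s}$.*

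PROOF: Since $e^z\le1+2z$ on $[0,1]$, we have $E[\exp\sum_tZ_t]\le e^{2N\rho}$. Apply Markov's inequality. □

The second shows that free revisits are worth at most a polylogarithmic factor in the range that concerns us.

LEMMA 2: *Let $T=o(n^3)$. A blind m-algorithm that stores at most $T$ points can be modified, without changing the distribution of the stored sequence, so that it makes $O(T\log^2n)$ mutations in expectation.*

PROOF: Once the choice $(x,r)$ has returned $\binom nr$ different indices, the algorithm can simulate that choice with its own randomness. We let it do so, and count the remaining mutations.

Call $(x,r)$ *crowded* once $x$ and at least half of $\mathcal R_r(x)$ are stored. A choice that is not crowded produces a new point with probability at least $1/2$. Such choices are made at most $2T$ times in expectation.

A crowded ring has at most $2T$ points. By the coupon collector bound, a choice is used $O(\binom nr\log n)$ more times in expectation after it becomes crowded. It suffices to show that the crowded rings always have total size $O(T\log n)$.

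The radii $0$ and $n$ contribute at most $2T$. No radius between $3$ and $n-3$ is crowded, since $\binom n3>2T$.

Let $r\in\{1,n-1\}$, and let $\mathcal S'$ consist of the stored points and their complements. If $(x,r)$ is crowded, then $x$ has at least $n/2$ neighbors in $\mathcal S'$. Any $s$ vertices of the hypercube span at most $(s/2)\log s$ edges (Hart, 1976). Hence there are $O(T\log n/n)$ such points $x$.

Finally, fix $r\in\{2,n-2\}$. Two different rings of this radius share at most $2n$ points. If $j\le n/8$ of them are crowded, then
$$T\ge j\,\frac{n(n-1)}4-j^2n\ge j\,\frac{n(n-2)}8 .$$
This rules out $j=\lfloor n/8\rfloor$, and then shows that there are $O(T/n^2)$ crowded rings of this radius. □

## 5 Wide Parallelograms

By Theorem 1, a blind m-algorithm can build a wide parallelogram with $O(n^3/\log n)$ expected mutations. This section shows that it cannot do much better.

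THEOREM 2: *Fix $0<\varepsilon<1/2$, and let $n$ be even. If a blind m-algorithm stores at most $T=o(n^3/\log^8n)$ points, then with high probability they contain no $\varepsilon$-wide parallelogram.*

The proof reveals half of the information about every point. A wide parallelogram can then be completed only if $\Omega(n^2)$ pairs of hidden bits have been related to each other through revisits. Revisits themselves may be cheap: a ball of radius two contains $\Theta(n^2)$ squares and only $\Theta(n^2)$ points. We therefore group the visited points into small cells. We show that only moves into a new cell matter, and that such moves are rare.

By Lemma 2 and Markov's inequality, we may assume that the algorithm makes at most $M$ mutations, where $n\le M=o(n^3/\log^6n)$. Put
$$m=n/2,\qquad w=\lceil7\log n\rceil,\qquad N=wM+1=o(n^3/\log^5n).$$

### 5.1 The Idealized Run

Group the coordinates into $m$ *couples* $\{2b-1,2b\}$. The *shadow* of $x$ is the vector with entries $\ell_b(x)=x_{2b-1}\oplus x_{2b}$. The *hidden bits* of $x$ are $h_b(x)=x_{2b}$.

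A mutation *splits* a couple if it flips exactly one of its bits. We generate a mutation by drawing the number $s$ of split couples, then these couples one at a time without replacement, and then the couples in which both bits flip. These data form its *pattern*. Independent fair coins decide which bit flips in each split couple.

The run is described by a graph $\Gamma$ whose nodes carry points. Its root carries the initial point. Each mutation adds new nodes below its parent, as follows.

- If $s<w$, it adds a path of $s$ *steps*, each flipping one bit of one split couple, followed by one *neutral edge* that performs the double flips, if any.
- If $s\ge w$, it adds a single edge, called a *jump*.

These are the *tree edges*. Each is directed from its tail to its newly created head. There are at most $N$ nodes. Given the past,

$$\text{a step splits any specified couple with probability at most }\frac1{m-w}\le\frac2m.\tag{1}$$

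Let $E_b$ be the set of tree edges that split couple $b$. When a node $v$ is created, we compare it in turn with every earlier node $u$ of the same shadow. Let $U(u,v)$ be the set of couples $b$ for which $u$ and $v$ are disconnected in $\Gamma-E_b$ at that moment. If $|U(u,v)|<w$, we add an edge $uv$, called a *link*. Links belong to no $E_b$. Note that $\ell_b$ is constant on each component of $\Gamma-E_b$.

The *record* consists of the initial shadow, the random choices of the algorithm, the patterns, and the exclusive-OR of the two points of each link. It determines the graph $\Gamma$ and all shadows.

In the *idealized run*, the last node of a mutation is reported as a revisit if it is linked to a stored node carrying the same point, and the first such node is named. Otherwise it is stored as new. Every report is thus determined by the record. The algorithm may stop if it receives a report that is impossible in a real run. Ignoring unlikely coincidences in this way is familiar from generic group lower bounds (Shoup, 1997).

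LEMMA 3: *At every stage of the idealized run, the record determines the differences of $h_b$ within each component of $\Gamma-E_b$. Given the record, the values of $h_b$ at the first nodes of these components, over all $b$ and all components, are independent and uniform. Moreover, the real and idealized runs can be coupled to agree with probability at least $1-1/n$.*

PROOF: The first two statements hold at the root, and we proceed by induction. The choices of the algorithm and the patterns give no further information about hidden bits.

If a new tree edge splits $b$, its head is a new component of $\Gamma-E_b$, and its hidden bit is decided by a fresh coin. Otherwise the head joins the component of the tail, with a known difference. A link $uv$ reveals nothing new for $b\notin U(u,v)$. For $b\in U(u,v)$, it reveals the sum of two of the independent bits and merges their components. The first two statements are preserved in each case.

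Use the same randomness in both runs. They can first differ only if some comparison has $|U(u,v)|\ge w$ although $u$ and $v$ carry the same point. For each comparison, this has conditional probability at most $2^{-w}$. The total is at most $N^22^{-w}\le1/n$. □

From now on we work with the idealized run, and $\Gamma$ denotes its final graph.

DEFINITION 3: *Consider four nodes. A couple $b$ is tied if every component of $\Gamma-E_b$ contains an even number of them. An ordered pair of couples $(a,b)$ is crossing if both are tied and $(\ell_a,\ell_b)$ takes all four values on the four nodes.*

LEMMA 4: *Let $\delta=\varepsilon^2/50$. With high probability, any four stored nodes that carry an $\varepsilon$-wide parallelogram have at least $\delta^2n^2/4$ crossing pairs.*

PROOF: Write a wide parallelogram as $\{x,\ x\oplus y,\ x\oplus y',\ x\oplus y\oplus y'\}$. Give coordinate $i$ the type $(y_i,y'_i)$, and give each couple the sum modulo two of the types of its coordinates.

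Any two coordinate types together form the set of zeros or the set of ones of one of $y$, $y'$, $y\oplus y'$. They therefore cover at least $\varepsilon n$ coordinates. So three of the four types have at least $\varepsilon n/2$ coordinates each. Their pairwise sums are the three nonzero types.

Suppose for the moment that the couples form a uniformly random perfect matching. Take two of the three large types. Expose the partner of an unmatched coordinate of the first type, $\lfloor\varepsilon n/8\rfloor$ times in succession. Each partner has the second type with conditional probability at least $3\varepsilon/8$. By the Chernoff bound, every nonzero type has at least $\delta n$ couples, except with probability $e^{-\Omega(n)}$.

The distribution of the real run is invariant under permutations of the coordinates. We may therefore apply an independent uniform permutation to all its points, which has the same effect as choosing the couples at random. Take a union bound over the at most $N^4$ quadruples and use Lemma 3. With high probability, every stored wide parallelogram has at least $\delta n$ couples $a$ of type $(1,0)$ and at least $\delta n$ couples $b$ of type $(0,1)$. For each such pair, $(\ell_a,\ell_b)$ takes all four values.

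Now condition on the final record, and consider any four nodes. By Lemma 3, the sums of their hidden bits in the untied couples are independent and uniform. All these sums vanish in a parallelogram. Hence the probability that some parallelogram has $\delta n/2$ or more untied couples is at most $N^42^{-\delta n/2}$. Outside these exceptional events, at least $\delta n/2$ couples of each of the two types are tied. □

### 5.2 Collisions

Deleting the jumps divides the tree into *families*. No link joins two families. Indeed, as long as none has done so, every jump is a bridge, and nodes on its two sides have $|U(u,v)|\ge w$.

A *site* is a pair consisting of a family and a vector in $\{0,1\}^m$. A node occupies the site given by its family and its shadow. The distance between two sites is the Hamming distance of their vectors if the families agree, and is infinite otherwise. Links and neutral edges have both ends on the same site.

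The *entry edge* of an occupied site is the tree edge that created its first node. The site of the root has none. A step from site $\xi$ to site $\eta$ is a *collision* if $\eta$ is already occupied and does not have an entry edge starting on $\xi$. Consequently,

$$\text{a jump, or a step that is not a collision, joins the same two sites as the entry edge of the site it ends on.}\tag{2}$$

LEMMA 5: *With high probability, there is a set $P$ of $O(N\log n/n)$ occupied sites such that every collision ends within distance five of $P$.*

PROOF: For a site $\xi$, consider the steps that start at distance exactly two from $\xi$. Call $\xi$ *busy* once $n$ such steps have been made. By (1), each of them ends next to $\xi$ with conditional probability at most $8/n$.

We claim that with high probability, for every $\xi$, at most $16+6\ln n$ of the first $n$ such steps end next to $\xi$. Describe $\xi$ by the number of the first node at distance two from it, together with two couples. There are at most $Nm^2\le n^5$ descriptions. A fixed description determines its site before any of the steps in question is made. By Lemma 1, it fails with probability at most $n^{-6}$. This proves the claim.

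Suppose that a step from $\xi$ to $\eta$ would be a collision. Then $\eta$ is the first site of its family, or it was entered by a step from distance two of $\xi$. While $\xi$ is not busy, at most $\kappa=17+6\ln n$ couples can therefore produce a collision from $\xi$.

Count the collisions made from a site that has, at that time, at most $\kappa$ such couples. By (1) and Lemma 1, their number is with high probability at most $4\kappa N/m+\ln n=O(N\log n/n)$. Put their starting sites into $P$.

All other collisions start on busy sites. Among these starting sites, choose a maximal set with pairwise distances at least five, and add it to $P$. No step starts at distance two from two of its members, so it has at most $N/n$ members. Every collision now starts within distance four of $P$. □

### 5.3 Centers

We will declare some sites *inner*, and assign a site $c(\xi)$, its *center*, to every inner site $\xi$. A tree edge is *marked* if it ends on an inner site and starts on a site that is not inner or has a different center.

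LEMMA 6: *With high probability, inner sites and centers can be chosen so that*

*(a) every collision ends on an inner site;*

*(b) every inner site is within distance $w$ of its center;*

*(c) the number $L$ of marked edges is $O(N\log^3n/n)$.*

PROOF: Take $P$ from Lemma 5. If it is empty, no inner sites are needed. Otherwise, define for every site $\xi$ a weight vector on $P$ by
$$\mu_\xi(p)=\begin{cases}2^{\,w-d(\xi,p)}&\text{if }d(\xi,p)\le w,\\0&\text{otherwise.}\end{cases}$$
Write $\|\cdot\|$ for the sum of absolute values, and put $K=2^{w-5}$. Note that $K\ge mN$. Declare $\xi$ inner if $\|\mu_\xi\|\ge K$. Then (a) holds.

For inner $\xi$, let $\nu_\xi=\mu_\xi/\|\mu_\xi\|$. We choose centers by correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). The resulting partition resembles the exponential clustering of Miller et al. (2013).

Draw independent uniform pairs $(p_i,\alpha_i)\in P\times[0,1]$. Let $c(\xi)=p_i$ for the first $i$ with $\alpha_i<\nu_\xi(p_i)$. Then (b) holds. Two inner sites have the same center whenever the first pair accepted by either is accepted by both. Hence
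$$\Pr\{c(\xi)\ne c(\eta)\}\le\|\nu_\xi-\nu_\eta\|\le\frac{2\|\mu_\xi-2\mu_\eta\|}{\|\mu_\xi\|}.$$
The last step applies the inequality $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$ to $y=\mu_\xi$ and $y'=2\mu_\eta$.

Let $\xi^b$ be the neighbor of $\xi$ across couple $b$, and define
$$\varphi_P(\xi,b)=\min\left\{1,\ \frac{2\|\mu_\xi-2\mu_{\xi^b}\|}{\max\{\|\mu_\xi\|,K\}}\right\}.$$
A step from $\xi$ to $\xi^b$ is marked with probability at most $\varphi_P(\xi,b)$. We have shown this when both sites are inner. If only $\xi^b$ is inner, then $\|\mu_\xi-2\mu_{\xi^b}\|\ge K$ and $\varphi_P(\xi,b)=1$. If $\xi^b$ is not inner, the step is not marked.

Next we bound $\sum_b\|\mu_\xi-2\mu_{\xi^b}\|$. Consider $p\in P$ at distance $j$ from $\xi$.

- If $j\le w$, each of the $j$ couples leading toward $p$ contributes $3\mu_\xi(p)$. Each other couple contributes zero if $j<w$, and one if $j=w$.
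- If $j=w+1$, each couple contributes at most two.
- If $j>w+1$, there is no contribution.

The sum is thus at most $3w\|\mu_\xi\|+2m|P|$. It follows that
$$\sum_b\varphi_P(\xi,b)\le6w+4.\tag{3}$$
This holds for every set $P$ of at most $N$ sites.

We cannot yet apply Lemma 1, because $P$ depends on the whole run. Describe each $p\in P$ by the number of the first node within distance $w+1$ of $p$, together with the couples in which that node's shadow differs from $p$. There are at most $N(m+1)^{w+1}\le n^{w+4}$ possible descriptions of one site.

Fix in advance a list $\Lambda$ of $j$ descriptions, where $1\le j\le N$. Let the $t$th step of the run start on $\xi_t$ and split $b_t$. Let $P_t$ be the set of sites described by those entries of $\Lambda$ whose nodes exist before this step. Put
$$Z_\Lambda=\sum_t\varphi_{P_t}(\xi_t,b_t).$$
Both $P_t$ and $\xi_t$ are determined before $b_t$ is drawn. By (1), (3) and Lemma 1,
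$$Z_\Lambda\le\frac{4(6w+4)N}m+j(w+5)\ln n,\tag{4}$$
except with probability $n^{-j(w+5)}$. There are at most $n^{j(w+4)}$ lists of length $j$. So with high probability, (4) holds for all lists at once.

Apply (4) to the list that describes the actual set $P$. The value $\varphi_P(\xi_t,b_t)$ depends only on the members of $P$ within distance $w+1$ of $\xi_t$. Each of them is described through a node created no later than the tail of step $t$, and so belongs to $P_t$. Thus $\varphi_{P_t}(\xi_t,b_t)=\varphi_P(\xi_t,b_t)$ for all $t$.

The expected number of marked steps, over the choice of centers, is therefore $O(N\log n/n+|P|\log^2n)=O(N\log^3n/n)$. Fix centers that do not exceed this expectation. Neutral edges are never marked. A jump can be marked only if its new family contains a member of $P$, so at most $|P|$ jumps are marked. This proves (c). □

### 5.4 Crossing Pairs

The last lemma is deterministic. It is a parity argument in the spirit of counting crossing hyperplanes in a cube complex (Sageev, 1995), with a correction that cancels all squares lying within one cell.

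LEMMA 7: *Suppose that inner sites and centers satisfy (a) and (b) of Lemma 6, with $L$ marked edges. Then any four nodes have at most $(3L+4)w^2$ crossing pairs.*

PROOF: Assign to every occupied site a set of at most $w$ couples, called its *offset*. For an inner site, it is the set of couples in which the site differs from its center. Any other site inherits the offset of the site on which its entry edge starts. If the site of the root is not inner, its offset is empty. Functions of sites are also regarded as functions of nodes.

Deleting the marked edges divides the tree into $L+1$ pieces. Go through the links in order of creation. Call a link *essential* if it joins two pieces that are not yet connected through earlier links. There are at most $L$ essential links.

Exclude a pair $(a,b)$ if $a$ and $b$ lie together in one of the following sets:

- the offset of an end of a marked edge;
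- the offset of one of the four given nodes;
- the set $U(u,v)$ of an essential link, taken at its creation.

At most $(3L+4)w^2$ pairs are excluded. Suppose that $(a,b)$ is crossing and not excluded. We derive a contradiction, computing modulo two.

Let $\chi(\xi)=1$ if the offset of $\xi$ contains both $a$ and $b$, and let $\chi(\xi)=0$ otherwise. Define
$$g=\ell_a\ell_b+\chi,\qquad \omega(uv)=\begin{cases}g(u)+g(v)&\text{if }uv\in E_b,\\0&\text{for all other edges of }\Gamma.\end{cases}$$
Note that $\omega(uv)$ depends only on the sites of $u$ and $v$.

*Claim 1. Every edge $uv\notin E_a$ satisfies $\omega(uv)=g(u)+g(v)$.*

For edges of $E_b$ this is the definition. Along any other edge outside $E_a$, both $\ell_a$ and $\ell_b$ are constant, so we must show that $\chi(u)=\chi(v)$. This is clear for links and neutral edges. On a marked edge, $\chi$ vanishes at both ends, because $(a,b)$ is not excluded.

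There remain the unmarked steps and jumps. If such an edge ends on an inner site, its two ends have the same center, and so the same value of $\chi$. Otherwise it is not a collision, by (a). Its ends then have the same offset, by (2).

*Claim 2. There is a function $\Phi$ on the occupied sites such that $\omega(uv)=\Phi(u)+\Phi(v)$ for every unmarked tree edge.*

For inner $\xi$, put $\Phi(\xi)=\ell_a(c(\xi))\,\ell_b(\xi)$. For the other sites, in order of occupation, define $\Phi$ so that the required identity holds on the entry edge. If the site of the root is not inner, give it the value zero.

The identity is trivial for neutral edges. By (a) and (2), it holds for all steps and jumps that end on a site that is not inner. Any remaining unmarked edge joins two inner sites with a common center, and is therefore a step. Let $\alpha$ and $\beta$ be the values of $\ell_a$ and $\ell_b$ at that center. At both ends of the step,
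$$g=\ell_a\ell_b+(\ell_a+\alpha)(\ell_b+\beta)=\beta\ell_a+\alpha\ell_b+\alpha\beta,\qquad\Phi=\alpha\ell_b .$$
Both sides of the identity equal $\alpha$ if the step splits $b$, and both equal zero otherwise.

Now let $\theta(v)$ be the sum of $\omega$ along the tree path from the root to $v$.

*Claim 3. Every edge of $\Gamma$ satisfies $\theta(u)+\theta(v)=\omega(uv)$.*

This holds for tree edges by definition. We treat the links in order of creation. The ends of a link $uv$ share a site, so $g(u)=g(v)$ and $\Phi(u)=\Phi(v)$. We must show that $\theta(u)=\theta(v)$.

If $b\notin U(u,v)$, the ends are joined by a path of earlier edges outside $E_b$. Along this path $\theta$ is constant.

If $a\notin U(u,v)$, they are joined by a path of earlier edges outside $E_a$. Along this path $\theta+g$ is constant, by Claim 1.

If $a,b\in U(u,v)$, the link is not essential. Its ends are then joined by a path of unmarked tree edges and earlier links. Along this path $\theta+\Phi$ is constant, by Claim 2 and the induction hypothesis. In all three cases $\theta(u)=\theta(v)$, which proves Claim 3.

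By Claim 3, $\theta$ is constant on each component of $\Gamma-E_b$. Since $b$ is tied, $\theta$ sums to zero over the four nodes. By Claims 1 and 3, $\theta+g$ is constant on each component of $\Gamma-E_a$. Since $a$ is tied, $\theta+g$ also sums to zero over them. Hence $g$ sums to zero.

On the other hand, $\chi$ vanishes on the four nodes, and $\ell_a\ell_b=1$ on exactly one of them. So $g$ sums to one, a contradiction. □

PROOF OF THEOREM 2: With high probability, the real run agrees with the idealized run, and the conclusions of Lemmas 4 and 6 hold. If an $\varepsilon$-wide parallelogram were stored, Lemmas 4 and 7 would give
$$\frac{\delta^2n^2}4\le(3L+4)w^2=O\!\left(\frac{N\log^5n}n\right)=o(n^2).$$
This is impossible for large $n$. □

## 6 A Hard Function Class

Theorem 2 concerns blind algorithms. To obtain a runtime bound, we construct functions whose values are pure noise until a wide parallelogram has been evaluated. The tool is the secret sharing scheme of Ito et al. (1989).

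THEOREM 3: *For every sufficiently large even $n$, there is a closed class $\mathcal F_n$ of injective functions with the following properties.*

*(a) $Q(\mathcal F_n)\le\lceil\log n\rceil+6$.*

*(b) $Q_{\rm m}(\mathcal F_n)=\Omega(n^3/\log^8n)$. Moreover, for every m-algorithm and every $T=o(n^3/\log^8n)$, there is an $f\in\mathcal F_n$ on which the runtime exceeds $T$ with high probability.*

*(c) An algorithm that uses unbiased mutation and an expected number of $1+o(1)$ uniform crossovers optimizes every $f\in\mathcal F_n$ with $O(n\log n)$ expected evaluations.*

PROOF: Let $\mathcal C$ be the set of all $1/5$-wide parallelograms, in a fixed order, and let $\lambda=7n$. Choose a uniform point $z$ and independent uniform *tags* $\tau(x)\in\{0,1\}^\lambda$ for all points $x$. The *secret* $s$ is the string consisting of $\lambda$ zeros, the point $z$, and the table of all tags.

For each $C\in\mathcal C$, independently given $s$, choose strings $s_C(x)$ of the same length as $s$, one for every $x\in\{0,1\}^n$. Choose them uniformly subject to the single condition
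$$\bigoplus_{x\in C}s_C(x)=s .$$
Let $f(x)$ be the integer whose binary digits are, in this order, the indicator of $x=z$, the tag $\tau(x)$, and the strings $s_C(x)$ for all $C\in\mathcal C$. Its unique maximum is at $z$.

Call $f$ *good* if the tags are distinct and, whenever $C'\ne C$, the string $\bigoplus_{x\in C}s_{C'}(x)$ does not begin with $\lambda$ zeros. Each of these strings is uniform, and $|\mathcal C|\le2^{3n}$. So $f$ is good except with probability at most $(2^{2n}+2^{6n})2^{-\lambda}=o(1)$.

Let $\mathcal F_n$ consist of all $f\circ\sigma$, where $f$ is good and $\sigma$ is an automorphism. This class is closed, and its members are injective.

(a) Query a fixed member of $\mathcal C$. Its image under $\sigma$ is some $C\in\mathcal C$. In the exclusive-OR of the four values, exactly one of the fields indexed by $\mathcal C$ begins with $\lambda$ zeros, and that field is $s$. From now on, the tag of any queried point $y$ reveals $\sigma(y)$.

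Query the all-zero string, and $\lceil\log n\rceil$ strings whose $i$th bits together spell $i-1$ in binary. Their images determine $\sigma$. Finally, query $\sigma^{-1}(z)$.

(b) Let $S$ be a set of points that contains no member of $\mathcal C$. For every $C$, some point of $C$ lies outside $S$. Hence the strings $s_C(x)$ with $x\in S$ and $C\in\mathcal C$ are independent and uniform, even given $s$. Apart from their leading digits, the values of the random function $f$ on $S$ are therefore independent, uniform, and independent of $z$.

Given an m-algorithm $A$, define a blind algorithm $A'$. It runs $A$ and supplies, for each new point, a value with leading digit zero and independent uniform remaining digits. Stop both algorithms at $T$ stored points.

Consider the runs whose stored set $S$ contains no member of $\mathcal C$. On these runs, the distribution of $A$ on the random $f$, restricted to the event $z\notin S$, equals the distribution of $A'$ multiplied by $1-|S|2^{-n}$. By Theorem 2, these runs have probability $1-o(1)$ under $A'$. So $A$ misses $z$ with high probability. This remains true conditional on $f$ being good, and hence for some fixed good $f$.

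If $Q_{\rm m}(\mathcal F_n)$ were $o(n^3/\log^8n)$ along a sequence of even $n$, Markov's inequality would contradict what we have just proved.

(c) Apply uniform crossover to two independent uniform points. With probability $1-e^{-\Omega(n)}$, parents and offspring form a member of $\mathcal C$, and their values reveal $s$ as in (a). The tag of every later point then gives its distance from the optimum. Run RLS on this distance for $\lceil2n\ln n\rceil$ steps. With probability at least $1-1/n$, every coordinate is tried, and the optimum is found. Repeat the whole procedure independently, abandoning an attempt if no secret can be read. The expected number of attempts until the optimum is found is $1+o(1)$. □

Combining Theorem 3 with Corollary 1 and the inequality $Q_{\rm m}\le Q_1$ determines the exponent.

COROLLARY 2: *For even $n$, the supremum of $Q_{\rm m}(\mathcal F)/Q(\mathcal F)$ over all nonempty closed classes is $\Omega(n^3/\log^9n)$ and $O(n^3/\log n)$. The same bounds hold for the supremum of $Q_1(\mathcal F)/Q(\mathcal F)$ over all nonempty closed classes of injective functions.*

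## 7 Conclusions

The recognition of revisits was introduced to save evaluations. Used fully, it lets one-bit flips simulate every black-box algorithm on a closed class with overhead $O(n^3/\log n)$. For even $n$, no choice of mutation strengths and no amount of memory of this kind can lower the exponent. Without help from the fitness, the nearly cubic cost already arises in reproducing the four points of one uniform crossover.

Two limitations remain. The upper and lower bounds differ by a polylogarithmic factor, which we have not tried to minimize. In addition, although Theorem 2 is a purely geometric statement, the functions of Theorem 3 are artificial and have exponentially long values. Whether a natural combinatorial problem exhibits a nearly cubic ratio is left open.
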